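\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\Ts}{T_{\rm mrSign}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Determining the Direction of the Effect in Two-Sample Summary-Data Mendelian Randomization with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-sample summary-data Mendelian randomization (MR) is often used to decide whether an exposure raises or lowers an outcome. Weak-instrument robust tests are calibrated at one value of the effect at a time, and we ask whether they can settle its direction. With two or more instruments, the mrK confidence set of Wang and Kang contains effects of both signs with probability one. Their mrCLR set can do so under arbitrarily strong instruments once the ratios of standard errors vary by more than a factor of $3+2\sqrt2$. Reading the sign off a test of no effect is safe exactly when the effect is below an explicit threshold. We then propose a closed-form test of the composite null that the effect is nonpositive. It uses a Normal critical value and has exact size for any number of instruments, any strength, and any pair of known covariance matrices. Asymptotically it matches the best test of no effect, pointwise under strong instruments and on average under many weak instruments. Finally, we prove that in finite samples the maximum likelihood estimator has a median between zero and the true effect.
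\end{abstract}

\section{Introduction}
Mendelian randomization (MR) treats genetic variants as instrumental variables (IV) for an exposure. In its two-sample summary-data form, one genome-wide association study (GWAS) supplies the IV-exposure associations and an independent one supplies the IV-outcome associations \citep{burgess2013}. Because the former are often weak, \citet{wang2022} adapted the tests of \citet{ar1949}, \citet{kleibergen2002}, and \citet{moreira2003} to this design, building on \citet{choi2018}. The resulting tests, mrAR, mrK, and mrCLR, control size for $H_0:\beta=\beta_0$ at any instrument strength, where $\beta$ is the exposure effect.

This paper is about the sign of $\beta$. In their study of body mass index and blood pressure, \citet[Section 4.1]{wang2022} report only the positive region of their confidence sets, on the grounds that the effect is already known to be positive. When the direction is unknown, they advise reporting all the disjoint pieces. But the direction is often what the investigator hopes to learn. Can the data determine it, with an error rate that is guaranteed under weak instruments, and what does the guarantee cost in power? Rejecting $\beta=0$ and reporting the sign of the estimate is not enough. As we show, this can give a significant result in the wrong direction almost half of the time.

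With one instrument, the problem is to test whether two Normal means have the same sign. It was solved by \citet{gail1985} and \citet{russek1993}; see \citet{miller2024} for optimality and \citet{kim2026} for the different null that several means share a sign. With several instruments, one can check whether a robust confidence set lies on one side of zero, and such sets can now be computed exactly \citep{kasenally2026,schlemper2026}. This spends a two-sided critical value on a one-sided claim. It also inherits the power failures of score and quasi-likelihood ratio tests at distant alternatives \citep{mikusheva2010,andrews2016,moreira2020}. The one-sided conditional tests of \citet{mills2014} are calibrated at a point null. Running one at every $\beta_0\le0$ is valid, but needs a continuum of conditional critical values. For estimation, two-sample least squares is known to be attenuated \citep{angrist1995,kasenally2026}, while the theory for the maximum likelihood estimator with unequal variances is asymptotic \citep{zhao2020,tse2026}.

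We make three contributions. First, we give sharp conditions under which existing tests do and do not determine the sign (Theorems \ref{thm:sets} and \ref{thm:naive}). Second, and mainly, we construct a test of $H_0:\beta\le0$, called mrSign, that replaces the continuum of null values by its two end points. It has exact size (Theorem \ref{thm:size}), and its protection against all negative effects costs no power asymptotically (Theorem \ref{thm:power}). To our knowledge, no closed-form test with these two properties was available for more than one instrument. Third, we show that the principle that two-sample weak-instrument bias points toward the null holds exactly for the median of the maximum likelihood estimator (Theorem \ref{thm:liml}). Proofs are in the Appendix.

\section{Setup and Method}
\subsection{Review: Summary Data and Weak-IV Robust Tests}
Let $\hg,\hG\in\reals^L$ be the estimated associations of $L$ instruments with the exposure and the outcome. We assume the following throughout.
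\begin{assumption}\label{as:1} $\hg$ and $\hG$ are independent.\end{assumption}
\begin{assumption}\label{as:2} $\hg\sim N(\gamma,\Sigma_\gamma)$ and $\hG\sim N(\beta\gamma,\Sigma_\Gamma)$ for some $\beta\in\reals$ and $\gamma\in\reals^L$.\end{assumption}
\begin{assumption}\label{as:3} $\Sigma_\gamma$ and $\Sigma_\Gamma$ are known and positive definite.\end{assumption}
Assumptions \ref{as:1} and \ref{as:2} are those of \citet{wang2022}, and Assumption \ref{as:3} describes the limit of their weak IV asymptotics. Nothing is assumed about $\gamma$, and the instruments may be correlated.

Choose a nonsingular $A$ with $A\Sigma_\gamma A^\T=I_L$ and $A\Sigma_\Gamma A^\T=\Lambda^{-2}$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_L)$ and $0<\lambda_1\le\dots\le\lambda_L$. Put $X=A\hg$, $Y=\Lambda A\hG$, and $\mu=A\gamma$. Then $X$ and $Y$ are independent and
\begin{equation}\label{eq:model}
X\sim N(\mu,I_L),\qquad Y\sim N(\nu,I_L),\qquad \nu=\beta\Lambda\mu .
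\end{equation}
We say the instruments are independent if both covariance matrices are diagonal. In that case we take $X_j$ and $Y_j$ to be the two z-scores of instrument $j$, and $\lambda_j$ is the standard error of $\hg_j$ divided by that of $\hG_j$. Let $\kappa=\lambda_L/\lambda_1$, so that $\kappa=1$ means the covariance matrices are proportional. We write $|X|=(|X_1|,\dots,|X_L|)$ and use $\|\cdot\|$ for the Euclidean norm. The standard Normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We fix $\alpha\in(0,1/2)$ and define $z>0$ by $\bar\Phi(z)=\alpha$.

\citet{wang2022} define
\[
S(b)=(\Sigma_\Gamma+b^2\Sigma_\gamma)^{-1/2}(\hG-b\hg),\qquad
R(b)=(b^2\Sigma_\Gamma^{-1}+\Sigma_\gamma^{-1})^{-1/2}(b\Sigma_\Gamma^{-1}\hG+\Sigma_\gamma^{-1}\hg).
\]
At $b=\beta$, $S$ is standard Normal and independent of $R$. With $Q_S=S^\T S$, $Q_{SR}=S^\T R$, and $Q_R=R^\T R$, their statistics are
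\[
T_{\rm mrAR}=Q_S,\quad T_{\rm mrK}=\frac{Q_{SR}^2}{Q_R},\quad
T_{\rm mrCLR}=\frac{Q_S-Q_R+\{(Q_S-Q_R)^2+4Q_{SR}^2\}^{1/2}}{2}.
\]
These are compared with $\chi^2_L$, $\chi^2_1$, and the null distribution given $Q_R$, respectively. A confidence set collects the values of $b$ that are not rejected. The estimator mrLIML, denoted $\hb$, minimizes $T_{\rm mrAR}(b)$.

\subsection{Direction from the mrK and mrCLR Confidence Sets}
Theorem \ref{thm:sets} shows that regions of the wrong sign need not disappear when the instruments are strong.

\begin{theorem}\label{thm:sets}
Let $L\ge2$ and fix any confidence level.
\begin{itemize}
\item[(a)] With probability one, the mrK confidence set contains a positive and a negative value.
\end{itemize}
Now suppose the instruments are independent, and let $\gamma=K\gamma_0$ with $K\to\infty$.
\begin{itemize}
\item[(b)] If $\kappa<3+2\sqrt2$, then for all $\beta\ne0$ and $\gamma_0\ne0$, with probability tending to one every point of the mrCLR confidence set has the sign of $\beta$.
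\item[(c)] If $\kappa>3+2\sqrt2$, there are $\beta>0$ and $\gamma_0\ne0$ such that, for every $\varepsilon>0$, with probability tending to one $T_{\rm mrCLR}(b)=0$ for some $b$ within $\varepsilon$ of $-\beta$.
\end{itemize}
\end{theorem}
Part (a) says that the familiar spurious region of the score test always prevents mrK from determining the sign. In part (c), mrCLR gives a p-value of one to a near mirror image of the true effect. This requires $\kappa>5.82$, so it is a concern mainly when allele frequencies or per-variant sample sizes differ greatly between the two GWAS.

\subsection{Direction from Tests of No Effect}
A more common practice is to test $\beta=0$ and report the sign of the statistic. Consider
\[
Z=\sum_{j=1}^L c_j\sgn(X_j)Y_j,
\]
where the $c_j\ge0$ are any measurable functions of $|X|$ with $\sum_jc_j^2=1$. When $\beta=0$, $Z$ is standard Normal for every $\gamma$. The fixed-effect inverse-variance weighted (IVW) statistic $Z_{\rm IVW}=X^\T\Lambda Y/\|\Lambda X\|$ has this form. So does $X^\T Y/\|X\|$, which is the signed root of $T_{\rm mrK}(0)$ for independent instruments.

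When $\beta<0$, an instrument whose exposure association is estimated with the wrong sign pushes $Z$ upward. A negative effect therefore lowers the mean of $Z$ but also spreads it out. Lemma \ref{lem:tilt} gives a condition under which the shift outweighs the spread.

\begin{lem}\label{lem:tilt}
Let $\xi$ be a random variable with $P(\xi\in dx)\ge e^{zx}P(-\xi\in dx)$ as measures on $(0,\infty)$. Then $E\bar\Phi(z+\xi)\le\alpha$.
\end{lem}

Theorem \ref{thm:naive} uses it to find exactly when a significant result in the wrong direction has probability at most $\alpha$.

\begin{theorem}\label{thm:naive}
\begin{itemize}
\item[(a)] Fix $\beta\le0$ and a value of $|X|$. Then $P(Z>z\mid|X|)\le\alpha$ for all $\gamma$ if and only if
\begin{equation}\label{eq:range}
z|\beta|\lambda_jc_j\le2|X_j|\qquad\text{for all }j .
\end{equation}
\item[(b)] Suppose $\Lambda=\lambda I_L$, fix $\beta\le0$, and let $m_L$ be the mean of the square root of a $\chi^2_L$ variable. Then $P(Z_{\rm IVW}>z)\le\alpha$ for all $\gamma$ if and only if $|\beta|\lambda\le2m_L/z$.
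\item[(c)] For every $L$ and $\Lambda$, $\sup_{\beta<0,\gamma}P(Z_{\rm IVW}>z)=1/2$.
\end{itemize}
\end{theorem}
Thus a bound on the effect makes the usual practice safe at every instrument strength. This is similar in spirit to the bound on endogeneity that \citet{angrist2024} use to justify the t-test with one instrument. Since part (a) conditions on $|X|$, it also covers independent instruments that are selected by their p-values in the same exposure GWAS.

\subsection{A Weak-IV Robust Test for the Direction of the Effect}
Without a bound on $\beta$, a second check is unavoidable. Fix $\Gamma\in\reals^L$, take $\gamma=\Gamma/\beta$, and let $\beta\to-\infty$. The law of the data converges in total variation to the law with $E\hg=0$ and $E\hG=\Gamma$. So any valid test of $\beta\le0$ is also a valid test of no effect with the exposure and the outcome interchanged. This is the one-sided form of the argument of \citet{dufour1997}.

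We show that these two checks are nearly sufficient. Let $W=\diag(w_1,\dots,w_L)$ hold nonrandom positive weights, and define
\begin{equation}\label{eq:sign}
\Ts=\min\left\{\frac{X^\T WY}{\|WX\|},\ \frac{X^\T WY}{\|WY\|},\ \frac{4\|WX\|}{h}\right\},\qquad
h=\frac{\max_j(w_j\lambda_j)\,\max_j(w_j/\lambda_j)}{\min_jw_j}.
\end{equation}
The mrSign test declares $\beta>0$ if $\Ts>z$. To test the other direction, replace $\hG$ by $-\hG$. Our default is $W=\Lambda$, which makes the first term $Z_{\rm IVW}$. It can be computed from
\[
X^\T\Lambda Y=\hg^\T\Sigma_\Gamma^{-1}\hG,\quad \|\Lambda X\|^2=\hg^\T\Sigma_\Gamma^{-1}\hg,\quad
\|\Lambda Y\|^2=\hG^\T\Sigma_\Gamma^{-1}\Sigma_\gamma\Sigma_\Gamma^{-1}\hG,\quad h=\lambda_L^2/\lambda_1,
\]
where the $\lambda_j^2$ are the eigenvalues of $\Sigma_\Gamma^{-1}\Sigma_\gamma$.

\begin{theorem}\label{thm:size}
For every $L$, $\Sigma_\gamma$, $\Sigma_\Gamma$, and $W$,
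\[
\sup_{\beta\le0,\ \gamma\in\reals^L}P(\Ts>z)=\alpha .
\]
The third term of \eqref{eq:sign} never changes the decision if $W=\Lambda$ and $\kappa\le2$, or if $W=I_L$ and $\kappa\le4$. There are $W$ and $\Lambda$ for which the size exceeds $\alpha$ without it.
\end{theorem}
For $L=1$, mrSign is the test of \citet{gail1985}. For independent instruments and $W=I_L$, the first two terms are signed roots of $T_{\rm mrK}(0)$ and $T_{\rm mrK}(\pm\infty)$. This gives a simple rule when $\kappa\le4$: \emph{if the $1-2\alpha$ mrK confidence set is bounded and excludes zero, declare the sign of $Q_{SR}(0)$.} Each direction is then declared falsely with probability at most $\alpha$, although the set itself contains both signs.

A lower bound on the effect can be added at no cost. When $\Ts>z$, report that $\beta>0$ and $\beta\ge\ell$, where $\ell=\inf\{b\ge0:Q_{SR}(b)\le zQ_R(b)^{1/2}\}$. If $\beta\le0$, a false report has probability at most $\alpha$ by Theorem \ref{thm:size}. If $\beta>0$, a false report requires $Q_{SR}(\beta)>zQ_R(\beta)^{1/2}$, which has probability $\alpha$. Under the simple rule above, $\ell$ is the lower end of the positive region of the mrK set.

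Next we compare mrSign with competitors that only have to be valid at $\beta=0$. They may be tuned to the true alternative.

\begin{theorem}\label{thm:power}
Let $W=\Lambda$. Consider any sequence of models in which $L$, $\Lambda$, $\mu$, and $\beta>0$ may vary and $\kappa$ stays bounded. Let $\psi$ be any sequence of tests with $E\psi\le\alpha$ at $\beta=0$ for all $\gamma$.
\begin{itemize}
\item[(a)] If $\|\mu\|^2/\sqrt L\to\infty$, then $P(\Ts>z)=\Phi(\delta-z)+o(1)$, where
\[
\delta=\frac{\beta\|\Lambda\mu\|^2}{(\|\Lambda\mu\|^2+\tr\Lambda^2)^{1/2}} .
\]
\item[(b)] If $\|\mu\|^2/L\to\infty$, then $E\psi\le P(\Ts>z)+o(1)$.
\item[(c)] If $L\to\infty$ and $\tau^2\sqrt L\to\infty$, the inequality in (b) holds after averaging both powers over $\mu\sim N(0,\tau^2I_L)$.
\end{itemize}
\end{theorem}
The condition in (a) is the one under which \citet{zhao2020} and \citet{ye2021} obtain consistent estimators. In (c), the average F statistic $1+\tau^2$ may tend to one.

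Under strong instruments, the $1-\alpha$ confidence sets above cannot reach this power. Their tests of $\beta=0$ are unchanged when $\hG$ is replaced by $-\hG$. The Neyman--Pearson lemma, applied to the equal mixture of $\pm\nu$, therefore bounds their power by that of a two-sided z-test with mean $\|\nu\|$. For a guaranteed wrong-sign rate of 5\% and 80\% power, mrSign needs about 21\% fewer outcome samples than this bound allows. In exchange, at $\beta=0$ its two directions together reject with probability up to $2\alpha$.

\subsection{Directional Properties of mrLIML}
The estimator $\hb$ is the maximum likelihood estimator. For independent instruments it equals MR-RAPS with squared error loss \citep{zhao2020} and the exact IVW estimator of \citet{bowden2019}; see \citet[Theorem 3]{wang2022}. When $\kappa=1$ it is an orthogonal regression, and the angle of the fitted line is distributed symmetrically about the true angle \citep[see][]{anderson1976}. When $\kappa>1$ this symmetry is lost and $T_{\rm mrAR}$ can have several local minima. Theorem \ref{thm:liml} locates the median nonetheless.

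\begin{theorem}\label{thm:liml}
Let $\beta\ne0$, and let $L$, $\gamma$, $\Sigma_\gamma$, and $\Sigma_\Gamma$ be arbitrary. With probability one, $\hb$ exists, is unique, and differs from $0$ and $\beta$. Each of the events
\[
\{\hb/\beta<0\},\qquad\{0<\hb/\beta<1\},\qquad\{\hb/\beta>1\}
\]
has probability at most $1/2$. Hence $\hb$ has a median between $0$ and $\beta$, end points included. Moreover,
\[
0\le\frac12-P(\hb/\beta>1)\le P(\hb/\beta<0)\le
2\exp\left\{-\frac{(\mu^\T\nu)^2}{10\kappa^2(L+\|\mu\|^2+\|\nu\|^2)}\right\}.
\]
\end{theorem}
So mrLIML never overshoots the effect more than half of the time. It departs from median unbiasedness by at most the probability of a sign error. The proof uses an identity that links the whole mrAR curve to the curve obtained by reversing the sign of $S(\beta)$.

\section{Numerical Illustration}
The numbers in this section are evaluations of the formulas above at $z=1.96$. We did not run simulations or re-analyze data. The threshold of Theorem \ref{thm:naive}(b) is as follows.
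\begin{center}
\begin{tabular}{lcccccc}
\hline
$L$ & 1 & 3 & 10 & 25 & 100 & 160\\
Largest safe $|\beta|\lambda$ & 0.81 & 1.63 & 3.15 & 5.05 & 10.18 & 12.89\\
\hline
\end{tabular}
\end{center}
For standardized traits, $\lambda^2$ is roughly the outcome sample size divided by the exposure sample size. With equal sample sizes and 25 instruments, the IVW sign is safe for effects of up to five standard deviations. With three instruments and an exposure GWAS one hundred times smaller than the outcome GWAS, the guarantee ends at $|\beta|=0.16$. If independent instruments are selected at genome-wide significance, $|X_j|\ge5.45$, then \eqref{eq:range} holds for any weights whenever $|\beta|\lambda_L\le5.56$.

\citet{wang2022} report F statistics of 58.1 for 25 instruments and 25.5 for 160 instruments. Since $\|X\|^2\approx LF$, these give $\|X\|\approx38$ and $64$. With $W=I_L$, the third term of \eqref{eq:sign} is then inactive unless $\kappa$ exceeds about $78$ and $130$. At this strength, mrSign reduces in practice to the simple rule after Theorem \ref{thm:size}. They also find evidence of invalid instruments in these data, which our guarantee does not cover.

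\section{Summary, Limitations, and Recommendations}
Size control at each value of the effect does not by itself settle the direction of the effect. The mrK set never settles it, the mrCLR set may fail to, and the sign of a test of no effect is reliable only up to a sharp threshold. The mrSign test settles it with exact size and no asymptotic loss of power.

Our results assume valid instruments and non-overlapping samples. For fixed $L$ and $W=\Lambda$, the continuous mapping theorem carries the size bound over to estimated covariance matrices under the asymptotics of \citet{wang2022}. We have not treated estimated covariance matrices with growing $L$. The optimality in Theorem \ref{thm:power}(c) is an average over dense instrument effects and says nothing about sparse ones. Two questions remain open. We do not know whether the third term of \eqref{eq:sign} is needed when $W=\Lambda$. Also, deleting the region that mrSign rules out from a $1-2\alpha$ confidence set leaves coverage of at least $1-3\alpha$ by the union bound, and we do not know whether that loss can be avoided.

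In practice, we suggest reporting mrSign whenever a study claims a direction. This matters most when there are few instruments or the exposure GWAS is much smaller than the outcome GWAS. Because its weights are nonrandom, the instruments should be selected in a separate dataset. If they are selected in the exposure GWAS itself, we suggest reporting the range of effects covered by \eqref{eq:range}.

\appendix
\section{Appendix: Proofs}
Replacing $Y$ by $-Y$ changes $\beta$ to $-\beta$. We therefore take $\beta>0$ in the proofs of Theorem \ref{thm:sets}(b) and Theorem \ref{thm:liml}.

\subsection{Proof of Theorem \ref{thm:sets}.}
(a) We have $S(0)=\Sigma_\Gamma^{-1/2}\hG$ and $R(0)=\Sigma_\gamma^{-1/2}\hg$. As $b\to\pm\infty$, $S(b)\to\mp R(0)$ and $R(b)\to\pm S(0)$, so $Q_{SR}(b)\to-Q_{SR}(0)$. Almost surely $Q_{SR}(0)\ne0$, and the continuous function $Q_{SR}$ then has a positive and a negative root. Since $L\ge2$, the vectors $\Sigma_\Gamma^{-1}\hG$ and $\Sigma_\gamma^{-1}\hg$ are almost surely linearly independent, so $Q_R(b)>0$ for all $b$. Thus $T_{\rm mrK}$ vanishes at both roots.

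For (b) and (c), independence of the instruments gives $R_j(b)+iS_j(b)=(X_j+iY_j)e^{-i\arctan(b\lambda_j)}$. Define
\[
\Psi(b)=\sum_j(X_j+iY_j)^2e^{-2i\arctan(b\lambda_j)}=Q_R(b)-Q_S(b)+2iQ_{SR}(b).
\]
Then $T_{\rm mrCLR}=(|\Psi|-{\rm Re}\,\Psi)/2$, which vanishes exactly when $\Psi\in[0,\infty)$. Write $\mu=K\mu_0$. Uniformly in $b\in[-\infty,0]$, $K^{-2}\Psi(b)$ converges in probability to
\[
\Psi_0(b)=\sum_j\mu_{0j}^2(1+\beta^2\lambda_j^2)e^{2i\theta_j(b)},\qquad
\theta_j(b)=\arctan(\beta\lambda_j)+\arctan(|b|\lambda_j).
\]
Here $0<\theta_1\le\dots\le\theta_L<\pi$. For $t\ge0$,
\begin{equation}\label{eq:angle}
\tan\{\arctan(t\lambda_L)-\arctan(t\lambda_1)\}=\frac{t(\lambda_L-\lambda_1)}{1+t^2\lambda_1\lambda_L}\le\frac{\kappa-1}{2\sqrt\kappa},
\end{equation}
with equality at $t=(\lambda_1\lambda_L)^{-1/2}$. The right side increases in $\kappa$ and equals one at $\kappa=3+2\sqrt2$.

(b) By \eqref{eq:angle}, $\theta_L-\theta_1<\pi/2$. The arguments $2\theta_j$ thus lie in a closed subinterval of $(0,2\pi)$ of length less than $\pi$. Hence $\Psi_0(b)$ is nonzero and has its argument in that subinterval. So $|\Psi_0|-{\rm Re}\,\Psi_0$ is positive and continuous on the compact set $[-\infty,0]$, and $\inf_{b\le0}T_{\rm mrCLR}(b)\to\infty$ in probability. The conditional critical values are bounded by a $\chi^2_L$ quantile, because $T_{\rm mrCLR}\le Q_S$.

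(c) Take $\beta=(\lambda_1\lambda_L)^{-1/2}$. Let $\mu_{0j}=(1+\beta^2\lambda_j^2)^{-1/2}$ for $j\in\{1,L\}$ and $\mu_{0j}=0$ otherwise. Then $\Psi_0=2\cos(\theta_L-\theta_1)e^{i(\theta_1+\theta_L)}$. At $b=-\beta$ we have $\theta_1+\theta_L=\pi$ and, by \eqref{eq:angle}, $\pi/2<\theta_L-\theta_1<\pi$. So $\Psi_0(-\beta)$ is real and positive. Also, $\theta_1+\theta_L$ is strictly monotone in $b$. On any small enough closed interval centered at $-\beta$, ${\rm Re}\,\Psi_0$ is therefore positive, and ${\rm Im}\,\Psi_0$ has strictly opposite signs at the two ends. With probability tending to one the same holds for $\Psi$, which then takes a positive real value in the interval. \qed

\subsection{Proof of Lemma \ref{lem:tilt}.}
For $x>0$, let
\[
u(x)=\bar\Phi(z-x)-\alpha=\phi(z)\int_0^xe^{zt-t^2/2}dt,\qquad
d(x)=\alpha-\bar\Phi(z+x)=\phi(z)\int_0^xe^{-zt-t^2/2}dt .
\]
Pairing $t$ with $x-t$ gives
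\[
e^{zx}d(x)-u(x)=\phi(z)\int_0^{x/2}\{e^{z(x-t)}-e^{zt}\}\{e^{-t^2/2}-e^{-(x-t)^2/2}\}dt\ge0 .
\]
Hence, with integrals over $(0,\infty)$,
\[
E\bar\Phi(z+\xi)-\alpha=\int u(x)P(-\xi\in dx)-\int d(x)P(\xi\in dx)
\le\int\{u(x)-e^{zx}d(x)\}P(-\xi\in dx)\le0 .\qed
\]

\subsection{Proof of Theorem \ref{thm:naive}.}
Changing the signs of both $X_j$ and $Y_j$ leaves $Z$ and $|X|$ unchanged, so assume $\mu_j\ge0$ for all $j$. For the converses we use the following Taylor expansion, valid when $|\xi|$ is bounded by a constant times $t$:
\begin{equation}\label{eq:taylor}
E\bar\Phi(z+\xi)=\alpha+\tfrac12\phi(z)(zE\xi^2-2E\xi)+O(t^3).
\end{equation}

(a) Given $|X|$, the signs $\sigma_j=\sgn X_j$ are independent, with $P(\sigma_j=\pm1)\propto e^{\pm\mu_j|X_j|}$. Given $X$, we have $Z\sim N(-\xi,1)$, where $\xi=\sum_jx_j\sigma_j$ and $x_j=|\beta|\lambda_jc_j\mu_j\ge0$. So $P(Z>z\mid|X|)=E\{\bar\Phi(z+\xi)\mid|X|\}$.

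Let $\tilde\sigma_j$ be independent signs with $P(\tilde\sigma_j=\pm1)\propto e^{\pm zx_j/2}$, and put $\tilde\xi=\sum_jx_j\tilde\sigma_j$. Under \eqref{eq:range}, $\mu_j|X_j|\ge zx_j/2$. We can therefore couple the signs so that $\sigma_j\ge\tilde\sigma_j$ for all $j$, and then $\xi\ge\tilde\xi$. Now $P(\tilde\xi=x)\propto n(x)e^{zx/2}$, where $n(x)=n(-x)$ counts the sign patterns that give the sum $x$. Lemma \ref{lem:tilt} applies to $\tilde\xi$, and $\bar\Phi$ is decreasing. This proves sufficiency.

Conversely, suppose $k=|\beta|\lambda_jc_j$ satisfies $zk>2|X_j|$ for some $j$. Let $\mu_j=t$ and let the other entries of $\mu$ be zero. Given $|X|$, we have $E\xi=kt\tanh(t|X_j|)$ and $E\xi^2=k^2t^2$. By \eqref{eq:taylor}, the probability exceeds $\alpha$ for small $t>0$.

(b) The case $\beta=0$ is immediate, so let $k=|\beta|\lambda>0$ and $m=m_L$. Now $P(Z_{\rm IVW}>z)=E\bar\Phi(z+\xi)$ with $\xi=k\mu^\T\Theta$ and $\Theta=X/\|X\|$. Let $\chi$ be the square root of a $\chi^2_L$ variable and put $M(s)=Ee^{s\chi}$. When $\mu=0$, $\Theta$ is uniform on the sphere and independent of $\|X\|$. For general $\mu$, it therefore has density $e^{-\|\mu\|^2/2}M(\mu^\T\theta)$ with respect to the uniform law. It follows that
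\[
P(\xi\in dx)=\frac{M(x/k)}{M(-x/k)}\,P(-\xi\in dx).
\]
By Lemma \ref{lem:tilt}, sufficiency follows once we show that $M(s)/M(-s)\ge e^{2ms}$ for $s\ge0$. Equivalently, we need $E\sinh\{s(\chi-m)\}\ge0$.

We use a single-crossing argument in the style of \citet{macgillivray1981}. Let $f$ be the density of $\chi$ and put $D(u)=f(m+u)-f(m-u)$. For $u>m$, $D(u)>0$. On $[0,m)$, $D$ has the sign of
\[
(L-1)\log\frac{m+u}{m-u}-2mu,
\]
which is convex and vanishes at zero. Also $\int_0^\infty uD(u)du=E(\chi-m)=0$. So there is $u_0>0$ with $D\le0$ on $(0,u_0)$ and $D\ge0$ on $(u_0,\infty)$. Since $\sinh(su)/u$ is nondecreasing in $u>0$,
\[
E\sinh\{s(\chi-m)\}=\int_0^\infty\left\{\frac{\sinh(su)}{u}-\frac{\sinh(su_0)}{u_0}\right\}uD(u)\,du\ge0 .
\]
For the converse, let $t=\|\mu\|\to0$. The density of $\Theta$ is $1+m\mu^\T\theta+O(t^2)$. So $E\xi=kmt^2/L+O(t^3)$ and $E\xi^2=k^2t^2/L+O(t^3)$. If $zk>2m$, then \eqref{eq:taylor} exceeds $\alpha$ for small $t>0$.

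(c) Coupling the $\sigma_j$ in (a) with fair signs shows that $Z$ is stochastically smaller than a symmetric variable. The supremum is thus at most $1/2$. Now fix $\nu=(t,0,\dots,0)^\T$, and let $\beta\to-\infty$ with $\mu=\Lambda^{-1}\nu/\beta$. The rejection probability tends to $E\bar\Phi(z-t\lambda_1X_1/\|\Lambda X\|)$ with $X\sim N(0,I_L)$. This tends to $1/2$ as $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:size}.}
Write $Z_1$ and $Z_2$ for the first two terms of \eqref{eq:sign}. Put
\[
p=\max_jw_j\lambda_j,\qquad q=\max_jw_j/\lambda_j,\qquad w_*=\min_jw_j,\qquad b_*=q/(2w_*),
\]
so that $h=2pb_*$. We split the null at the nonrandom point $-b_*$ and use one statistic on each part, as in an intersection-union test \citep{berger1982}.

Suppose $-b_*\le\beta\le0$. The statistic $Z_1$ has the form of $Z$ with $c_j=w_j|X_j|/\|WX\|$. The event $E_1=\{\|WX\|>zpb_*/2\}$ depends only on $|X|$. On it,
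\[
z|\beta|\lambda_jc_j\le zb_*p|X_j|/\|WX\|\le2|X_j| .
\]
Since $\{\Ts>z\}\subset E_1\cap\{Z_1>z\}$, Theorem \ref{thm:naive}(a) gives $P(\Ts>z)\le\alpha$.

Suppose $\beta<-b_*$. Then $\mu=\beta^{-1}\Lambda^{-1}\nu$, so $(Y,X)$ follows model \eqref{eq:model} with $1/\beta$ and $\Lambda^{-1}$ in place of $\beta$ and $\Lambda$. In that model, $Z_2$ has the form of $Z$ with $c_j=w_j|Y_j|/\|WY\|$. The event $E_2=\{\|WY\|>zw_*\}$ depends only on $|Y|$. On it,
\[
z|\beta|^{-1}\lambda_j^{-1}c_j\le zq|Y_j|/(b_*\|WY\|)\le2|Y_j| .
\]
By the Cauchy--Schwarz inequality, $Z_1>z$ implies $\|Y\|>z$, which implies $E_2$. So $\{\Ts>z\}\subset E_2\cap\{Z_2>z\}$, and Theorem \ref{thm:naive}(a) again gives the bound $\alpha$.

Next, take $\beta=0$ and $\|\mu\|\to\infty$. With probability tending to one, $\|WX\|\ge\|WY\|$ and the third term exceeds $z$. Hence $P(\Ts>z)\to P(Z_1>z)=\alpha$, and the supremum equals $\alpha$.

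Finally, $Z_2>z$ implies $\|X\|>z$. The third term then exceeds $4z/\kappa^2$ if $W=\Lambda$, and $4z/\kappa$ if $W=I_L$. This gives the two cases in which it is redundant. To see that it can be needed, take $L=2$, $W=I_2$, $\Lambda=\diag(\varepsilon,1/\varepsilon)$, $\beta=-1$, and $\mu=(t,t\varepsilon)^\T$. Let $\varepsilon\to0$ and then $t\to\infty$. Both $Z_1$ and $Z_2$ converge to $Y_1-X_2\sim N(0,2)$, so $P(Z_1>z,Z_2>z)\to\bar\Phi(z/\sqrt2)>\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:power}.}
Dividing $\Lambda$ and multiplying $\beta$ by the same constant changes neither the model, nor $\Ts$, nor $\delta$. So assume $\lambda_L=1$, and put $t_2=\tr\Lambda^2\in[L/\kappa^2,L]$.

(a) Let $q=\|\Lambda\mu\|^2$, $s=q+t_2$, and $s'=s+\beta^2q$. The hypothesis gives $q\to\infty$ and $q/\sqrt s\to\infty$. Put $U=\|\Lambda X\|$, $V=\|\Lambda Y\|$, and $N=X^\T\Lambda Y$. Direct calculation gives
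\[
EU^2=s,\quad{\rm Var}(U^2)\le4s,\quad EV^2\le s',\quad{\rm Var}(V^2)\le4s',\quad EN=\beta q,\quad{\rm Var}(N)\le s'.
\]
So $U^2/s\to1$ in probability, and the third term $4U/\kappa$ diverges. It remains to find the probability that $N/\max(U,V)>z$. By passing to subsequences, assume $\delta\to d\in[0,\infty]$.

If $d<\infty$, then $\beta=\delta\sqrt s/q\to0$. Hence $s'/s\to1$ and $\max(U,V)/U\to1$ in probability. Moreover,
\[
N/U=X^\T\Lambda(Y-\nu)/U+\beta X^\T\Lambda^2\mu/U .
\]
The first summand is standard Normal. The second tends to $d$ in probability, because $X^\T\Lambda^2\mu$ has mean $q$ and variance at most $q$. So the power tends to $\Phi(d-z)$.

If $d=\infty$, then $\beta q/\sqrt{s'}\ge\min(\delta,\sqrt q)/\sqrt2\to\infty$. Thus $N/\sqrt{s'}\to\infty$ in probability while $\max(U,V)=O_p(\sqrt{s'})$, and the power tends to one.

(b) The Neyman--Pearson lemma for the means $(\mu,0)$ against $(\mu,\nu)$ gives $E\psi\le\Phi(\beta\sqrt q-z)$. Here $\delta/(\beta\sqrt q)=\sqrt{q/s}\to1$, so the claim follows from (a).

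(c) Let $r=\tau^2/(1+\tau^2)$ and $\bar\delta=\beta\tau\sqrt{rt_2}$. Under the prior, $\|\Lambda\mu\|^2/(\tau^2t_2)\to1$ in probability. Hence $\|\mu\|^2/\sqrt L\to\infty$ and $\delta/\bar\delta\to1$ in probability. Part (a) holds along every sequence of $\mu$ satisfying its hypothesis, so the average power of mrSign is $\Phi(\bar\delta-z)+o(1)$. By passing to subsequences, assume $\bar\delta\to d$. There is nothing to prove if $d=\infty$, so let $d<\infty$.

Let $P_1$ be the law of $(X,Y)$ averaged over the prior. Under $P_1$,
\[
X\sim N\{0,(1+\tau^2)I_L\},\qquad Y\mid X\sim N(\beta r\Lambda X,\ I_L+\beta^2r\Lambda^2).
\]
Let $P_0$ be the same law with $\beta=0$, so that $E_0\psi\le\alpha$. Let $P_2$ be $P_1$ with the conditional covariance replaced by $I_L$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
\[
{\rm KL}(P_1\|P_2)\le\beta^4r^2t_2/4=\bar\delta^4/(4\tau^4t_2)\to0 .
\]
By Pinsker's inequality, $E_1\psi=E_2\psi+o(1)$.

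Next, $dP_2/dP_0=\exp(uZ_{\rm IVW}-u^2/2)$, where $u=\beta r\|\Lambda X\|\to d$ in probability. Under $P_0$, $Z_{\rm IVW}$ is standard Normal and independent of $X$. Put $k=e^{dz-d^2/2}$ and $g(v)=\int(e^{vx-v^2/2}-k)_+\phi(x)dx$. The function $g$ is bounded and continuous, with $g(d)=\Phi(d-z)-k\alpha$. Therefore
\[
E_2\psi\le k\alpha+E_0(dP_2/dP_0-k)_+=k\alpha+E_0g(u)\to\Phi(d-z).\qed
\]

\subsection{Proof of Theorem \ref{thm:liml}.}
In the coordinates \eqref{eq:model},
\begin{equation}\label{eq:AR}
T_{\rm mrAR}(b)=\sum_j\frac{(Y_j-b\lambda_jX_j)^2}{1+b^2\lambda_j^2},
\end{equation}
which extends continuously to the compact set $\reals\cup\{\infty\}$.

\emph{Existence and uniqueness.} The value \eqref{eq:AR} is the squared distance from $(X,Y)$ to the subspace $\mathcal V_b=\{(x,b\Lambda x):x\in\reals^L\}$, with $\mathcal V_\infty=\{0\}\times\reals^L$. The union of these subspaces is closed. The distance to a closed set is differentiable almost everywhere, and where it is differentiable the nearest point is unique. The nearest point is nonzero when $(X,Y)\ne0$, because $\mathcal V_0$ and $\mathcal V_\infty$ span $\reals^{2L}$. Distinct $\mathcal V_b$ meet only at zero, so the minimizer in $\reals\cup\{\infty\}$ is almost surely unique. Stationarity at a given point, such as $0$, $\beta$, or $\infty$, is a nontrivial polynomial equation in $(X,Y)$ and has probability zero.

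\emph{The second and third events.} Put $a_j=\beta\lambda_j$ and
\[
s_j=\frac{Y_j-a_jX_j}{(1+a_j^2)^{1/2}},\qquad r_j=\frac{X_j+a_jY_j}{(1+a_j^2)^{1/2}} .
\]
The vector $s$ is standard Normal and independent of $r$, so $(s,r)$ and $(-s,r)$ have the same law. Holding $r$ fixed, let $G_s(t)=T_{\rm mrAR}(\beta)-T_{\rm mrAR}(t\beta)$, which is maximized at $t=\hb/\beta$. Substituting in \eqref{eq:AR} gives
\[
G_s(t)=\sum_j\frac{a_j^2(t-1)^2(s_j^2-r_j^2)+2a_j(t-1)(1+ta_j^2)s_jr_j}{(1+a_j^2)(1+t^2a_j^2)} .
\]
For $t\ne\pm1$, put $u=(t-1)/(t+1)$. The key identity is
\begin{equation}\label{eq:reflect}
u^{-1}G_s(t)-u\,G_{-s}(-t)=C,\qquad C=4\sum_j\frac{a_js_jr_j}{1+a_j^2}.
\end{equation}
Indeed, the terms in $s_j^2-r_j^2$ cancel, and $(t+1)(1+ta_j^2)-(t-1)(1-ta_j^2)=2(1+t^2a_j^2)$. The constant $C$ does not depend on $t$ and changes sign with $s$.

Let $t$ and $t'$ maximize $G_s$ and $G_{-s}$, with maxima $g$ and $g'$. Both functions vanish at $1$, which is almost surely not a maximizer, so $g,g'>0$. Suppose $t$ and $t'$ both lie in $(1,\infty)$, or both lie in $(0,1)$. The corresponding $u$ and $u'$ then have a common sign $\eta$, and $|u|,|u'|<1$. Applying \eqref{eq:reflect} to $(s,t)$ and to $(-s,t')$ gives
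\[
g/|u|\le\eta C+|u|g',\qquad g'/|u'|\le-\eta C+|u'|g .
\]
The left sides sum to more than $g+g'$ and the right sides sum to less, a contradiction. So the events $\{t>1\}$ and $\{t'>1\}$ are almost surely disjoint. They have equal probability, which is therefore at most $1/2$. The same holds for the interval $(0,1)$.

\emph{The first event.} Given $|X|$ and $|Y|$, the signs $\epsilon_j=\sgn(X_jY_j)$ are independent, with means $\tanh(\mu_j|X_j|)\tanh(\nu_j|Y_j|)\ge0$. By \eqref{eq:AR},
\[
H(\epsilon)=\inf_{b<0}T_{\rm mrAR}(b)-\inf_{b>0}T_{\rm mrAR}(b)
\]
is nondecreasing in each $\epsilon_j$ and satisfies $H(-\epsilon)=-H(\epsilon)$. By uniqueness, $\hb<0$ almost surely implies $H<0$. By monotonicity, $H<0$ is no more likely than under fair signs. Under fair signs it has probability at most $1/2$, because $H$ is odd.

The three probabilities sum to one. This gives the statement about the median and the first two displayed inequalities of the theorem.

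\emph{The exponential bound.} Let $\Delta=\mu^\T\nu$ and $v=L+\|\mu\|^2+\|\nu\|^2$. Put $\xi_j=X_jY_j-\mu_j\nu_j$, and note that $\mu_j\nu_j\ge0$. If $\hb=-b<0$, then $T_{\rm mrAR}(-b)\le T_{\rm mrAR}(b)$. By \eqref{eq:AR}, this says $\sum_jp_jX_jY_j\le0$, where $p_j\propto\lambda_j/(1+b^2\lambda_j^2)$ is scaled so that $\max_jp_j=1$.

As a function of $\log\lambda$, the logarithm of $\lambda/(1+b^2\lambda^2)$ is concave with slope in $[-1,1]$. So $p_j\ge1/\kappa$, and each set $\{j:p_j>y\}$ consists of consecutive indices. It follows that
\[
\int_0^1\sum_{j:p_j>y}\xi_j\,dy=\sum_jp_j\xi_j\le-\Delta/\kappa .
\]
Each inner sum is a difference of two partial sums. Hence $\max_k|\sum_{j\le k}\xi_j|\ge x$, where $x=\Delta/(2\kappa)$. For $|\omega|<1$, a Gaussian integral gives
\[
\log Ee^{\omega\xi_j}=-\tfrac12\log(1-\omega^2)+\frac{\omega^2(\mu_j^2+\nu_j^2)+2\omega^3\mu_j\nu_j}{2(1-\omega^2)}
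\le\frac{\omega^2(1+\mu_j^2+\nu_j^2)}{2(1-|\omega|)} .
\]
Apply Doob's maximal inequality to $\exp(\omega\sum_{j\le k}\xi_j)$ with $\omega=\pm x/(v+x)$. This yields
\[
P(\hb<0)\le2\exp[-x^2/\{2(v+x)\}].
\]
Since $\Delta\le v/2$, we have $x\le v/4$, and the right side is at most $2\exp\{-\Delta^2/(10\kappa^2v)\}$. \qed

\end{document}
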